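\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,titlesec}
\usepackage[margin=1.1in]{geometry}
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hC}{\hat{C}}
\newcommand{\ls}{\underline{\sigma}}
\newcommand{\us}{\bar{\sigma}}
\newcommand{\ep}{\varepsilon}
\newcommand{\head}[1]{\vskip10pt\noindent{\bf #1}\ }
\newcommand{\Pf}{\vskip6pt{\bf Proof}\ }

\begin{document}

\begin{center}
{\Large\bf On the limits of the G-Lyapunov method for quasi sure exponential stability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We determine how far the G-Lyapunov criteria of Fei and Fei can be improved. Consider a scalar equation driven by G-Brownian motion with lower volatility $\ls>0$, whose coefficients are deterministic, continuous and uniformly Lipschitz in the state. We prove that the capacity of crossing a continuous barrier after time $N$ decreases to the capacity of crossing it at arbitrarily large times. Hence quasi sure convergence to zero implies convergence in capacity. We deduce that the Lyapunov criterion becomes necessary and sufficient for quasi sure exponential stability from all initial data, once the power $|x|^p$ is replaced by an unbounded gauge depending on the equation. Three constructions mark the limits of this result. No gauge can be fixed in advance. The converse fails when $\ls=0$. For autonomous Lipschitz equations in the plane with $0<\ls<\us$, no criterion that checks a Borel condition on a certificate is both necessary and sufficient.

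\section{Introduction}

When the intensity of the noise in a system is only known to lie in an interval $[\ls,\us]$, the system is described by a family $\cP$ of probability measures. Peng's G-expectation and G-Brownian motion \cite{P} provide a calculus for this situation. Denis, Hu and Peng \cite{DHP} identified the family $\cP$ and studied the capacity $\hC=\sup_{P\in\cP}P$. Stochastic differential equations driven by G-Brownian motion (G-SDEs) were solved by Peng \cite{P} and Gao \cite{G}.

For classical equations, the Lyapunov method and several of its converses are presented by Khasminskii \cite{K}. Teel, Hespanha and Subbaraman \cite{THS} proved a converse for discrete-time systems with non-unique solutions. They start from asymptotic stability in probability, uniformly over solutions.

For G-SDEs, exponential stability was studied by Zhang and Chen \cite{ZC}. Fei and Fei \cite{FF} gave five stability tests and one instability test for scalar equations. Their basic test asks for a function with $|x|^p\le V$ and $LV\le-\lambda V$, where $L$ is the generator defined in \S2. After multiplication of $V$ by $e^{\lambda t}$ it reads
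\begin{equation}\label{test}
V(x,t)\ge\psi(e^{\mu t}|x|),\qquad LV\le0,
\end{equation}
with $\psi(R)=R^p$ and $\mu=\lambda/p$. Li, Lin and Lin \cite{LLL} and Peng, Zhou, Lin and Mao \cite{PZLM} extended such tests to systems with locally Lipschitz coefficients. These results give sufficient conditions. We know of no earlier converse for the quasi sure exponential stability of nonlinear G-SDEs.

A converse faces a specific obstacle. Quasi sure stability concerns each $P\in\cP$ separately, whereas a function satisfying \eqref{test} bounds the probability of a late excursion uniformly in $P$. Egorov's theorem does not bridge this gap. The capacity is continuous from above along closed sets \cite{DHP}, but quasi sure convergence does not in general imply convergence in capacity \cite[Remark 3.15]{HZ}.

We show that the obstacle disappears for scalar equations with $\ls>0$ and deterministic, continuous, uniformly Lipschitz coefficients. The diffusion coefficient may vanish anywhere. For such equations the capacity is continuous from above along late crossings of a continuous barrier (Theorem 3.3). As a result, \eqref{test} with an arbitrary unbounded $\psi$ characterizes quasi sure exponential stability from all initial data, with the exact rate (Theorem 3.5). If the coefficients vanish at the origin, a similar condition characterizes instability (Theorem 3.6).

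We then show that one cannot go further in three directions. Every prescribed $\psi$ misses some stable autonomous scalar equation (Example 4.1). Both the continuity theorem and the converse fail for $\ls=0$ (Example 4.2). In the plane, with $0<\ls<\us$, they fail too, and no other criterion of Borel type can replace them (Theorem 4.3 and Corollary 4.4). This last statement holds even among equations that are exponentially stable for every deterministic volatility.

The main new tool is Lemma 2.4. Roughly, it says that if one admissible volatility keeps a monotone supersolution almost constant, then no admissible volatility can raise it much. Its proof compares local times of independent copies of the solution, and handles an error term in the manner of Yamada and Watanabe \cite{YW}. We also use Krylov's method of shaking the coefficients \cite{Kr2}. Maximizing the chance of infinitely many visits to a set is a nonleavable gambling problem, whose value is computed in general by a transfinite iteration \cite{DMPS}. Theorem 3.3 shows that here one passage to the limit suffices. Encoding well-founded trees is a standard route to lower bounds \cite{Ke}. Majumdar and Sathiyanarayana \cite{MS} used it for the termination of probabilistic programs with nondeterministic choice.

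Section 2 contains the setting and three lemmas. Section 3 proves the scalar theorems, Section 4 gives the constructions, and Section 5 concludes.

\section{Preliminaries}

Let $B$ be the canonical process on $\Omega=C_0(\R_+;\R)$, with filtration $(\cF_t)$. Except in Example 4.2 we assume $0<\ls\le\us<\infty$, and we put $r=\us^2/\ls^2$. Let $\cP$ be the set of all laws under which $B$ is a martingale with
$$d\langle B\rangle_t=v_t\,dt,\qquad \ls^2\le v_t\le\us^2 .$$
This set is weakly compact and represents the G-expectation with $G(\alpha)=\frac12(\us^2\alpha^+-\ls^2\alpha^-)$; see \cite{DHP,DNS}. A property holds quasi surely (q.s.) if it holds $P$-a.s. for every $P\in\cP$.

We consider the scalar G-SDE
\begin{equation}\label{sde}
dX_s=f(X_s,s)\,ds+g(X_s,s)\,dB_s,\quad s\ge t,\qquad X_t=x\in\R,
\end{equation}
under the following standing hypothesis.

\vskip6pt
\noindent(H)\quad $f,g:\R\times\R_+\to\R$ are continuous, and $K$-Lipschitz in $x$ for every $t$.
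\vskip6pt

\noindent The paper \cite{FF} also admits random coefficients, which we do not treat. The solution is denoted by $X^{x,t}$, or by $X$ when the initial data are fixed, and is set equal to $x$ before time $t$. The generator is the sublinear operator
$$LV=V_t+fV_x+g^2G(V_{xx}).$$
If $V\ge0$ and $LV\le0$, It\^o's formula shows that $V(X_s,s)$ is a supermartingale under every $P\in\cP$.

\head{Proposition 2.1} {\sl The following standard facts hold.

{\rm(i)} The law of $X^{x,t}$ under $P$ is weakly continuous in $(x,t,P)$.

{\rm(ii)} For $T\ge t$, q.s. on $\{X_T\le y\}$ we have $X_s\le X^{y,T}_s$ for all $s\ge T$. The same holds with both inequalities reversed.

{\rm(iii)} Under $P\in\cP$, the conditional law of $(X_s)_{s\ge T}$ given $\cF_T$ is a.s. the law of $X^{y,T}$, with $y=X_T$, under some member of $\cP$.

{\rm(iv)} Let $P,P_1,\dots,P_k\in\cP$, and let $E_1,\dots,E_k\in\cF_T$ be disjoint. Modify $P$ so that on $E_i$ the increments of $B$ after $T$ are independent of the past and distributed as under $P_i$. The resulting law is in $\cP$.}

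\vskip6pt
Part (i) holds because the Euler approximations are continuous in $(x,t,\omega)$ and converge in probability, uniformly in $P$ and locally uniformly in $(x,t)$. Part (ii) is the classical comparison theorem. Parts (iii) and (iv) express the stability of $\cP$ under conditioning and pasting \cite{NvH}, combined with pathwise uniqueness.

\vskip6pt
Under uniform ellipticity, the absence of atoms is due to Martini \cite{Ma}; see also \cite{HWZ}. We need a version that allows $g$ to vanish.

\head{Lemma 2.2} {\sl Let $\dot\xi=f(\xi,s)$ with $\xi_t=x$, and put $t_1=\inf\{s\ge t:g(\xi_s,s)\ne0\}\le\infty$. If $t\le T\le t_1$, then $X_T=\xi_T$ q.s. If $T>t_1$, then $X_T$ has no atom under any $P\in\cP$. In both cases $P\mapsto E_P\phi(X_T)$ is continuous for every bounded monotone $\phi$.}

\Pf The first assertion follows from uniqueness. Let $T>t_1$ and $a\in\R$. Let $\dot\eta=f(\eta,s)$ with $\eta_T=a$, and put $\gamma_s=g(\eta_s,s)$. Then $D=X-\eta$ satisfies
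$$dD=\alpha D\,ds+(\gamma+\beta D)\,dB$$
with progressive $\alpha,\beta$ bounded by $K$. Let $T'$ be the least time in $[t,T]$ such that $\gamma=0$ on $(T',T]$. The equation is homogeneous on $[T',T]$, so $\{D_T=0\}=\{D_{T'}=0\}$ a.s. If $T'=t$, then $D_t\neq0$, since otherwise $\eta=\xi$ and $t_1\ge T$.

Suppose $T'>t$. Then $\Gamma_s=\int_s^{T'}\gamma^2>0$ for $t\le s<T'$. We have $(\gamma+\beta D)^2\ge\frac12\gamma^2-K^2D^2$. The Burkholder--Davis--Gundy and Gronwall inequalities therefore give
$$E_P[D_{T'}^2\mid\cF_s]\ge c(D_s^2+\Gamma_s),\qquad E_P[D_{T'}^4\mid\cF_s]\le C(D_s^2+\Gamma_s)^2,$$
with $c,C>0$ independent of $s$. By Cauchy--Schwarz, $P(D_{T'}\ne0\mid\cF_s)\ge c^2/C$. Letting $s\uparrow T'$, L\'evy's zero--one law gives $D_{T'}\ne0$ a.s.

The last assertion follows from Proposition 2.1(i), since $\phi$ has at most countably many discontinuities. $\Box$

\vskip6pt
For a closed set $A\subset\R\times\R_+$ put
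$$c_A(x,t)=\hC\big((X_s^{x,t},s)\in A\text{ for some }s\ge t\big).$$
We call $A$ increasing if $(x,s)\in A$ and $y\ge x$ imply $(y,s)\in A$. The next lemma is an application of Krylov's method \cite{Kr2}.

\head{Lemma 2.3} {\sl Let $A\subset\R\times[0,M]$ be closed, let $\cK\subset\R\times\R_+$ be compact, and let $\ep>0$. There is a smooth $h$ with bounded derivatives such that
$$c_A\le h\le1,\qquad Lh\le0,\qquad \max_\cK h\le\sup_\cK c_A+\ep .$$
If $A$ is increasing, we can take $h_x\ge0$.}

\Pf Extend $f,g$ to $t<0$ by their values at $t=0$. For $0<\delta<1/2$ let $D_\delta=\{(e,\tau):\tau\ge0,\ e^2+\tau^2\le\delta^2\}$. With a standard Brownian motion $w$, consider
$$dY_s=f(Y_s-e_s,s-\tau_s)\,ds+\sigma_s\,g(Y_s-e_s,s-\tau_s)\,dw_s,$$
controlled by $(\sigma,e,\tau)\in[\ls,\us]\times D_\delta$. Let $R_\delta=1\wedge(2-\operatorname{dist}(\cdot,A)/\delta)^+$. Let $U_\delta(y,t)$ be the supremum of $ER_\delta(Y_\rho,\rho)$ over controls and stopping times $t\le\rho\le M+2$, given $Y_t=y$. Set $U_\delta=0$ for $t\ge M+2$. By the Bellman principle for optimal stopping of controlled diffusions \cite[\S3.1]{Kr1}, $U_\delta$ is continuous, $R_\delta\le U_\delta\le1$, and $U_\delta(y,t)\ge EU_\delta(Y_s,s)$ for every control and every $s\ge t$.

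For a smooth probability density $\kappa$ supported in $D_\delta$, put
$$h_\delta(x,t)=\int U_\delta(x+e,t+\tau)\kappa(e,\tau)\,de\,d\tau .$$
This function is smooth with bounded derivatives, and equals $1$ on $A$. If $A$ is increasing, comparison shows that $U_\delta$, and hence $h_\delta$, is nondecreasing in $x$.

Let $X$ solve \eqref{sde} with a constant volatility $\sigma$. For fixed $(e,\tau)\in D_\delta$, the process $X_{s-\tau}+e$ solves the controlled equation with a constant control. Averaging the Bellman inequality gives $h_\delta(x,t)\ge Eh_\delta(X_s,s)$. Letting $s\downarrow t$ and maximizing over $\sigma$ gives $Lh_\delta\le0$. Optional stopping then gives $h_\delta\ge c_A$.

It remains to show that $\limsup_nU_{\delta_n}(x_n,t_n)\le c_A(x,t)$ whenever $\delta_n\to0$ and $(x_n,t_n)\to(x,t)$. Take nearly optimal controls, with solutions $Y^n$. Along a subsequence, the laws of $\int\sigma^n dw$ converge to some $P\in\cP$. By Gronwall's inequality and Proposition 2.1(i), $Y^n$ converges in law to $X^{x,t}$ under $P$. The reward vanishes unless the graph of $Y^n$ over $[t_n,M+2]$ comes within $2\delta_n$ of $A$. The distance from this graph to $A$ is continuous in the starting time and the path. The portmanteau theorem gives the claim, and we take $h=h_\delta$ with $\delta$ small. $\Box$

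\vskip6pt
We now come to the key estimate. Its constant does not depend on $f$, $g$, $h$ or the time horizon.

\head{Lemma 2.4} {\sl Let $h$ be smooth with bounded derivatives, with $0\le h\le1$, $h_x\ge0$ and $Lh\le0$. Fix $x$ and $t<T$, and put
$$W_s=h(X_s^{x,t},s),\qquad m=h(x,t),\qquad e(P)=E_P(m-W_T)^+ .$$
Then for all $P,Q\in\cP$,
$$(1-m)\,Q\big(W_s=1\text{ for some }s\in[t,T]\big)\le4r\sqrt{e(P)} .$$}

\Pf Under $P$, the process $W$ is a square integrable martingale minus a continuous increasing process $I$ with $I_t=0$. Its quadratic variation is $\gamma_s^2v_s\,ds$, where $\gamma_s=(|g|h_x)(X_s,s)$. For every stopping time $\tau\le T$,
\begin{equation}\label{basic}
EI_T=e(P)-E(W_T-m)^+,\qquad E(W_\tau-m)^+\le E(m-W_\tau)^+\le e(P).
\end{equation}
The two inequalities hold because $W$ is a supermartingale and $(m-W)^+$ is a submartingale.

Work on $\Omega\times\Omega$ under $P\otimes Q$, with the product filtration, in which \eqref{basic} remains true. Primes refer to the second factor. Put $D=W'-W$. Let $k_\delta$ be the centred Gaussian density of variance $\delta^2$, and define
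$$J_\delta(P,Q)=E\int_t^T\gamma_s\gamma'_s\,k_\delta(D_s)\,ds .$$
Since $k_\delta(a-a')=\int k_{\delta/\sqrt2}(a-z)k_{\delta/\sqrt2}(a'-z)\,dz$, independence shows that $J_\delta(P,Q)$ is the inner product in $L^2(dz\,ds)$ of $E_P[\gamma_sk_{\delta/\sqrt2}(W_s-z)]$ and the same function for $Q$. Thus
\begin{equation}\label{CS}
J_\delta(P,Q)^2\le J_\delta(P,P)\,J_\delta(Q,Q).
\end{equation}

Let $\phi_\delta=k_\delta*(\cdot)^+$. Then $\phi_\delta''=k_\delta$, $0\le\phi_\delta'\le1$ and $d^+\le\phi_\delta(d)\le d^++\phi_\delta(0)$. It\^o's formula gives
\begin{equation}\label{ito}
E\phi_\delta(D_\tau)-\phi_\delta(0)=E\int_t^\tau\phi_\delta'(D)(dI-dI')+\frac12E\int_t^\tau k_\delta(D)(\gamma^2v+\gamma'^2v')\,ds .
\end{equation}

First take $Q=P$ and $\tau=T$. Since $\gamma^2v+\gamma'^2v'\ge2\ls^2\gamma\gamma'$, formulas \eqref{ito} and \eqref{basic} give
\begin{equation}\label{diag}
\ls^2J_\delta(P,P)\le ED_T^++EI_T\le E(W_T-m)^++e(P)+EI_T=2e(P).
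\end{equation}
The same bound holds for $Q$.

Next take any $Q$ and $\tau$. Since $\gamma^2v+\gamma'^2v'\le\us^2[2\gamma\gamma'+(\gamma-\gamma')^2]$, formula \eqref{ito} gives
$$ED_\tau^+\le\phi_\delta(0)+e(P)+\us^2J_\delta(P,Q)+\frac{\us^2}2E\int_t^Tk_\delta(D)(\gamma-\gamma')^2\,ds .$$
For $s\le T$, the function $y\mapsto(g^2h_x^2)(y,s)$ is locally Lipschitz, with derivative bounded by $C(1+y^2)h_x(y,s)$. Because $h$ is monotone, integration between $X_s$ and $X'_s$ yields
$$(\gamma-\gamma')^2\le|\gamma^2-\gamma'^2|\le C(1+X^2+X'^2)\,|D| .$$
Now $|d|k_\delta(d)\le1$, and $|d|k_\delta(d)\to0$ for every $d$ as $\delta\to0$. So the last integral tends to zero by dominated convergence. Using \eqref{CS}, \eqref{diag} and $e(Q)\le1$, we obtain
$$ED_\tau^+\le e(P)+2r\sqrt{e(P)} .$$
Let $\tau$ be the first time at which $W'=1$, or $T$ if this does not happen before $T$. The left side in the lemma is at most
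$$E(W'_\tau-m)^+\le ED_\tau^++E(W_\tau-m)^+\le2e(P)+2r\sqrt{e(P)}\le4r\sqrt{e(P)}.\qquad\Box$$

\section{Quasi sure exponential stability for scalar G-SDEs}

Fix a continuous function $b:\R_+\to\R$. For $N\ge t$ define
$$u_N(x,t)=\hC\big(X^{x,t}_s>b(s)\text{ for some }s\ge N\big),\qquad u=\lim_{N\to\infty}u_N .$$
The limit is decreasing. These functions are nondecreasing in $x$. By Proposition 2.1(i), $u_N(\cdot,t)$ is lower semicontinuous, hence left continuous. Since paths are continuous, $u_N$ is the increasing limit of the capacities obtained by restricting $s$ to finite sets that exhaust the rationals in $[N,\infty)$.

\head{Lemma 3.1} {\sl Fix $(x,t)$. Under each $P\in\cP$, the process $u(X_s,s)$ is a supermartingale. It converges a.s. along every sequence $s_k\uparrow\infty$, to a limit $\Theta$ that does not depend on the sequence. There is $P^*\in\cP$ with $E_{P^*}\Theta\ge u(x,t)$.}

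\Pf We first show that
\begin{equation}\label{dpp}
u_N(x,t)=\sup_{P\in\cP}E_Pu_N(X_T,T),\qquad t\le T\le N .
\end{equation}
The inequality $\le$ follows from Proposition 2.1(iii). For the reverse inequality, choose a grid $y_1<\dots<y_k$. On $\{y_i\le X_T<y_{i+1}\}$, continue after $T$ with a law that is nearly optimal for $u_N(y_i,T)$. Then use comparison, refine and extend the grid, and use left continuity.

By \eqref{dpp} and Proposition 2.1(iii), $u_N(X_s,s)$ is a supermartingale on $[t,N]$ under every $P$. So $u(X_s,s)$ is a bounded supermartingale. It converges along every sequence, and merging two sequences shows that the limits agree.

For integers $N>t$ let $\cP_N=\{P\in\cP:E_Pu_N(X_N,N)\ge u(x,t)\}$. By Lemma 2.2 this set is closed, and the supremum in \eqref{dpp} is attained. Hence $\cP_N$ is nonempty. The sets decrease, because
$$E_Pu_{N+1}(X_{N+1},N+1)\le E_Pu_{N+1}(X_N,N)\le E_Pu_N(X_N,N).$$
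By compactness they have a common point $P^*$. Then $E_{P^*}u_N(X_T,T)\ge u(x,t)$ for all $N\ge T$. Let $N\to\infty$, and then $T\to\infty$. $\Box$

\head{Lemma 3.2} {\sl For every $(x,t)$ and every $P\in\cP$, we have $\Theta\in\{0,1\}$ $P$-a.s.}

\Pf Put $\theta=u(x,t)$. We claim that
\begin{equation}\label{01}
\theta(1-\theta)\le4r\sqrt{E_P(\theta-\Theta)^+}.
\end{equation}
We may assume $0<\theta<1$. Then the solution is not deterministic, so $t_1<\infty$ in Lemma 2.2. Let $\ep>0$ be small. Choose $N>t_1$ with $u_N(x,t)<\theta+\ep$. Choose a finite set $F\subset[N,\infty)$ and $Q\in\cP$ with
$$Q\big(X_s>b(s)\text{ for some }s\in F\big)>\theta-\ep .$$
Fix $T>\max F$. For finite $F'\subset[T,\infty)$ put $p_{F'}(y)=\hC(X_s^{y,T}>b(s)\text{ for some }s\in F')$. As $F'$ exhausts the rationals, $p_{F'}$ increases to $u_T(\cdot,T)\ge u(\cdot,T)$. Also $u(X_T,T)\ge E_P[\Theta\mid\cF_T]$. By monotone convergence and Jensen's inequality, we can choose $F'$ with
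$$E_P\big(\theta-p_{F'}(X_T)\big)^+\le E_P(\theta-\Theta)^++\ep .$$

The set $A=\{(y,s):s\in F\cup F',\ y\ge b(s)\}$ is closed and increasing. By Lemma 2.2, $X_s\ne b(s)$ q.s. for each $s\in F\cup F'$. Hence $c_A(x,t)\le u_N(x,t)<\theta+\ep$. Lemma 2.3 gives a function $h$, nondecreasing in the state, with
$$m=h(x,t)<\theta+\ep,\qquad h=1\text{ on }A,\qquad h(\cdot,T)\ge p_{F'} .$$
In the notation of Lemma 2.4, $e(P)\le E_P(\theta-\Theta)^++2\ep$. That lemma gives
$$(1-\theta-\ep)(\theta-\ep)\le4r\sqrt{E_P(\theta-\Theta)^++2\ep},$$
and \eqref{01} follows.

Now let $\theta_n=u(X_n,n)$. By Proposition 2.1(iii), we may apply \eqref{01} to the conditional law given $\cF_n$. Taking expectations and using Jensen's inequality,
$$E_P[\theta_n(1-\theta_n)]\le4r\sqrt{E_P(\theta_n-\Theta)^+}\longrightarrow0 .$$
Thus $E_P[\Theta(1-\Theta)]=0$. $\Box$

\head{Theorem 3.3} {\sl Assume {\rm(H)} and $\ls>0$. For every continuous $b$ and every $(x,t)$,
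$$\lim_{N\to\infty}\hC\big(X_s^{x,t}>b(s)\text{ for some }s\ge N\big)=\hC\big(X_s^{x,t}>b(s)\text{ for arbitrarily large }s\big).$$}

\Pf Let $E$ be the event on the right. Clearly $\hC(E)\le u(x,t)$. For the reverse inequality we distinguish two cases.

{\it Case 1: there are $\delta>0$ and $s_k\uparrow\infty$ with $u(b(s_k),s_k)\le1-\delta$.} By Lemmas 3.1 and 3.2, $P^*(\Theta=1)\ge u(x,t)$. On $\{\Theta=1\}$ we have $u(X_{s_k},s_k)>1-\delta$ for large $k$. By monotonicity, $X_{s_k}>b(s_k)$ for these $k$. Hence $P^*(E)\ge u(x,t)$.

{\it Case 2: $u(b(s),s)\to1$ as $s\to\infty$.} Let $\ep>0$. We choose finite sets $F_1,F_2,\dots$ inductively. We take $\min F_j>j$ beyond the preceding set, and so late that $u(b(s),s)>1-2^{-j}\ep$ for $s\in F_j$. We also take the sets so large that there are laws $P_0$ and $P_s$ $(s\in F_j)$ in $\cP$ with
\begin{align*}
P_0\big(X_{s'}^{x,t}>b(s')\text{ for some }s'\in F_1\big)&>u(x,t)-\ep,\\
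P_s\big(X_{s'}^{b(s),s}>b(s')\text{ for some }s'\in F_{j+1}\big)&>1-2^{-j}\ep .
\end{align*}
Start with $P_0$. For $j=1,2,\dots$, switch to $P_s$ at the first $s\in F_j$ with $X_s>b(s)$, if there is one. Only finitely many pastings affect any bounded time interval. Since $\cP$ is closed, this defines a law $P\in\cP$. By comparison, $X\ge X^{b(s),s}$ after a switch at $s$. So the probability of a crossing in $F_j$ but none in $F_{j+1}$ is at most $2^{-j}\ep$. Therefore $P(E)\ge u(x,t)-2\ep$. $\Box$

\vskip6pt
The process $-X$ solves an equation of the same kind, so the theorem also holds for lower barriers. Taking the constant barriers $\pm\delta$ gives an Egorov theorem.

\head{Corollary 3.4} {\sl Assume {\rm(H)} and $\ls>0$. If $X_s^{x,t}\to0$ q.s., then $\hC(\sup_{s\ge N}|X_s^{x,t}|>\delta)\to0$ as $N\to\infty$, for every $\delta>0$.}

\vskip6pt
We call $\psi:\R_+\to\R_+$ a {\it gauge} if it is nondecreasing and unbounded. If $V$ satisfies \eqref{test}, the maximal inequality for supermartingales gives
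\begin{equation}\label{tail}
\psi(R)\,\hC\Big(\sup_{s\ge t}e^{\mu s}|X^{x,t}_s|>R\Big)\le V(x,t).
\end{equation}

\head{Theorem 3.5} {\sl Assume {\rm(H)} and $\ls>0$, and let $\lambda>0$. The following are equivalent.

{\rm(a)} For every $(x,t)$, $\ \limsup_{s\to\infty}\frac1s\log|X_s^{x,t}|\le-\lambda$ q.s.

{\rm(b)} For every $\mu\in(0,\lambda)$ there are a gauge $\psi$ and $V\in C^\infty(\R\times\R_+)$ with
$$V(x,t)\ge\psi(e^{\mu t}|x|),\qquad LV\le0 .$$}

\Pf If (b) holds, then \eqref{tail} shows that $\sup_se^{\mu s}|X_s|<\infty$ q.s. for every $\mu\in(0,\lambda)$. This gives (a).

Assume (a), and fix $0<\mu<\mu'<\lambda$. Let $A=\{(x,t):|x|\ge e^{-\mu t}\}$ and $A^N=A\cap\{t\ge N\}$. Theorem 3.3 for the barriers $\pm e^{-\mu's}$ shows that $c_{A^N}\to0$ pointwise. By comparison, for fixed $t$ the convergence is uniform for $x$ in compact sets.

Put $\Lambda(x,t)=(1+x^2)\exp(-\int_0^tC(s)\,ds)$, where the smooth function $C$ is so large that $L\Lambda\le0$. The sets
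$$\cK_j=\{(x,t):j\le t\le j+1,\ \Lambda(x,t)\le4^j\},\qquad j\ge1,$$
are compact. Conditioning at time $j+1$ and using the supermartingale $\Lambda(X_s,s)$, we get for $N\ge j+1$ and $R>0$
$$\sup_{\cK_j}c_{A^N}\le4^j/R+\sup\{c_{A^N}(y,j+1):\Lambda(y,j+1)\le R\}.$$
Hence $c_{A^N}\to0$ uniformly on $\cK_j$. Choose increasing $N_j\ge j+1$ with $\sup_{\cK_j}c_{A^{N_j}}<4^{-j}\min_{\cK_j}\Lambda$.

Apply Lemma 2.3 to $A\cap\{N_j\le t\le N_{j+1}\}$. We obtain a smooth $h_j$, equal to $1$ on this set, with $0\le h_j\le1$, $Lh_j\le0$ and $h_j\le4^{-j}\Lambda$ on $\cK_j$. The last inequality then holds on the whole strip $j\le t\le j+1$, because $4^{-j}\Lambda>1$ on the rest of the strip.

Let $\zeta_j(t)$ be smooth and nonincreasing, equal to $1$ for $t\le j$ and to $0$ for $t\ge j+1$. Define
$$V=\Lambda+\sum_{j\ge1}2^j\big[\zeta_j4^{-j}\Lambda+(1-\zeta_j)h_j\big].$$
By sublinearity, $L$ applied to the $j$th bracket is at most $\zeta_j'(4^{-j}\Lambda-h_j)\le0$. For $t\le n$, each term with $j\ge n$ equals $2^{-j}\Lambda$. So $V$ is smooth and $LV\le0$. Moreover $V\ge\Lambda$, and $V\ge2^j$ on $A^{N_j}$.

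Finally put $\psi(R)=\inf\{V(x,t):e^{\mu t}|x|\ge R\}$. Fix $j$, and let $e^{\mu t}|x|\ge R\ge1$. If $t\ge N_j$, then $V\ge2^j$. If $t\le N_j$, then $|x|\ge Re^{-\mu N_j}$, so $V\ge\Lambda\ge2^j$ when $R$ is large. Thus $\psi$ is a gauge. $\Box$

\vskip6pt
The same argument characterizes instability, for which \cite[Theorem 3.8]{FF} gives a sufficient condition.

\head{Theorem 3.6} {\sl Assume {\rm(H)}, $\ls>0$ and $f(0,t)=g(0,t)=0$, and let $\lambda>0$. The following are equivalent.

{\rm(a)} For every $x\ne0$ and $t\ge0$, $\ \liminf_{s\to\infty}\frac1s\log|X_s^{x,t}|\ge\lambda$ q.s.

{\rm(b)} For every $\mu\in(0,\lambda)$ there are a gauge $\psi$ and a smooth $V$ on $\{x\ne0\}$ with $V(x,t)\ge\psi(e^{\mu t}/|x|)$ and $LV\le0$.}

\Pf Solutions keep their sign, so (b) implies (a) as before. For the converse take $A=\{|x|\le e^{\mu t}\}$. Apply Theorem 3.3 with the lower barrier $e^{\mu's}$ if $x>0$, and with the upper barrier $-e^{\mu's}$ if $x<0$. This gives $c_{A^N}(\cdot,t)\to0$ uniformly on compact subsets of $\R\setminus\{0\}$. Since $|f|,|g|\le K|x|$, the function $\Lambda=e^{-Ct}(x^2+x^{-2})$ satisfies $L\Lambda\le0$ for large $C$. Its sublevel sets over bounded time intervals are compact in $\{x\ne0\}$. Construct $V$ as above from this $\Lambda$, and put $\psi(R)=\inf\{V(x,t):e^{\mu t}/|x|\ge R\}$. $\Box$

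\head{Remark 3.7} With deterministic data, each stability test of \cite{FF} gives a power tail:
\begin{equation}\label{power}
\hC\Big(\sup_se^{\mu s}|X_s|>R\Big)\le CR^{-p'}\quad\text{for some }\mu,p'>0 .
\end{equation}
Indeed, Theorems 3.3 and 3.5--3.7 there provide $U\ge e^{\lambda t}|x|^p$ with $LU\le\varphi_1+\varphi_2U^\beta$ and $0\le\beta<1$. The integrals of $\varphi_1$ and $\varphi_2$ grow at exponential rates at most $q$ and $(1-\beta)q$, and stability is asserted when $q<\lambda$. For $q<q'<\lambda$, the function $\tilde U=1+e^{-q't}U$ satisfies $L\tilde U\le\kappa\tilde U$, where $\kappa=\varphi_1e^{-q't}+\varphi_2e^{-(1-\beta)q't}$ is integrable. So $\tilde Ue^{-\int\kappa}$ is a supermartingale along solutions, and \eqref{power} follows. The same argument covers \cite[Corollary V.15]{PZLM}. Under the hypotheses of \cite[Theorem 3.4]{FF},
$$L(V^\theta)\le-\theta\big[(1-\theta)\ls^2\rho/2-\lambda\big]\varphi V^\theta\qquad(x\ne0,\ 0<\theta<1),$$
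and a small $\theta$ gives \eqref{power} again.

\section{Examples and a lower bound}

We first show that the gauge in Theorem 3.5 has to depend on the equation.

\head{Example 4.1} {\sl For every gauge $\psi$ there is a Lipschitz function $g$ with $g(0)=0$ such that the autonomous equation $dX=g(X)\,dB$ satisfies Theorem {\rm3.5(a)} with $\lambda=\ls^2/2$, but
$$\limsup_{R\to\infty}\ \psi(R)\,\hC\Big(\sup_se^{\mu s}|X_s^{1,0}|>R\Big)=\infty\qquad\text{for every }\mu>0 .$$}

By \eqref{tail}, no $V$ satisfies \eqref{test} with this $\psi$. For $\psi(R)=\log(1+R)$, the equation violates \eqref{power}, and so escapes all the tests in Remark 3.7.

\Pf Let $q_n>0$ be the probability that $w_a+a/2$ stays in $[-1,1]$ for $0\le a\le\us^2n2^n$, where $w$ is a standard Brownian motion. Choose $s_1\ge10$ and $s_{n+1}\ge2s_n$ so that $q_n\psi(s_n)\ge n$. Let $\beta:\R\to(0,1]$ be smooth with $|\beta'|\le2$. We require $\beta=1$ outside the intervals $[s_n-2,s_n+2]$, $\beta^2\ge2^n/s_n$ on the $n$th interval, and equality on $[s_n-1,s_n+1]$. Put $g(x)=x\beta(-\log|x|)$. Then $|g'|\le3$.

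Fix $P$ and a nonzero initial value, and shift the initial time to $0$. Put $S=-\log|X|$ and $a(t)=\int_0^t\beta(S)^2\,d\langle B\rangle$. We have $a(\infty)=\infty$, since otherwise $S$ would converge and $\beta(S)$ would stay bounded below. By time change, $S_t=Z_{a(t)}$, where $Z_a=S_0+w_a+a/2$.

Let $\ell_n$ be the total time that $Z$ spends in $[s_n-2,s_n+2]$. The Green function of $Z$ is at most $2$, so $E\ell_n\le8$ and $\sum2^{-n}\ell_n<\infty$ a.s. Writing $a=a(t)$ and $Z^*_a=\max_{[0,a]}Z$, we get
$$\ls^2t\le\int_0^a\beta(Z)^{-2}\le a+\sum_{n:\,s_n\le Z_a^*+2}2^{-n}\ell_ns_n=a+o(a).$$
The last step uses dominated convergence and $Z_a/a\to1/2$. Hence $\liminf S_t/t\ge\ls^2/2$.

Now start at $x=1$. After reaching $s_n$, with probability $q_n$ the process $Z$ stays within distance $1$ of $s_n$ for a time $\us^2n2^n$. This takes at least $ns_n$ units of the original time. At the end of it, $e^{\mu t}|X_t|\ge e^{\mu ns_n-s_n-1}$, which exceeds $s_n$ for large $n$. Take $R=s_n$. $\Box$

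\head{Example 4.2} {\sl Let $\ls=0<\us$. There is a scalar equation satisfying {\rm(H)} and Theorem {\rm3.5(a)} with $\lambda=1$, for which
$$\inf_N\hC\big(X_s^{1,0}>1\text{ for some }s\ge N\big)>0 .$$
So Theorem {\rm3.3} fails, and by \eqref{tail} no $V$ satisfies \eqref{test} for any gauge and any $\mu>0$.}

\Pf Let $X=e^{-t}Y$, where
$$dY=\big[a(t)(Y-3)^+-c(t)(Y-1)^+\big]dt+\beta(t)Y\,dB .$$
Divide time into rounds of three consecutive phases. The continuous functions $\beta,a,c$ take values in $[0,2]$ and are supported in the first, second and third phases respectively. In round $n$, let $T_n$ be the end of the second phase. By making the phases long enough, we arrange that over this round
$$\int\beta^2=1,\qquad\int a=T_n,\qquad\int c=T_n+\log2 .$$
The second and third phases together send $y$ to a value at most $y-\frac12(y-1)^+$.

If $Y>0$, then $Y$ with these phases deleted is a nonnegative supermartingale. So it is bounded and its downward jumps are summable. Eventually $Y<3$ at the start of each second phase, and from then on $Y$ does not increase during the deleted phases. Thus $Y$ is bounded q.s. If $Y\le0$, it is a nonpositive martingale and is again bounded. This proves (a).

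Start from $Y_0=1$. Use volatility $0$ before round $n$ and volatility $\us$ afterwards. With a positive probability independent of $n$, we have $Y\ge4$ after the first phase of round $n$. Then $Y_{T_n}>e^{T_n}$, that is, $X_{T_n}>1$. $\Box$

\vskip10pt
We turn to autonomous planar equations driven by the same one-dimensional $B$. Let $\mathcal W$ be the set of nonempty finite binary words. A {\it chain} is a set of words totally ordered by the prefix relation. Subsets of $\mathcal W$ carry the product topology.

\head{Theorem 4.3} {\sl Let $0<\ls<\us$ and $z_0=(1,1/3)$. There are maps $g,f_S:\R^2\to\R^2$, for $S\subset\mathcal W$, which vanish at $0$, are smooth elsewhere, and have a common Lipschitz constant. The map $S\mapsto f_S$ is continuous for locally uniform convergence. The equation $dZ=f_S(Z)\,dt+g(Z)\,dB$ has the following properties.

{\rm(i)} If $S$ contains no infinite chain, then $\frac1t\log|Z_t|\to-1$ q.s. for every $Z_0\ne0$.

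{\rm(ii)} If $S$ contains an infinite chain and $Z_0=z_0$, then $\hC(\limsup\frac1t\log|Z_t|=0)\ge\frac12$.

{\rm(iii)} If $S$ is infinite and $Z_0=z_0$, then $\hC(|Z_t|>e^{-\mu t}\text{ for some }t\ge N)\ge\frac12$ for all $\mu,N>0$.

{\rm(iv)} For every $S$, every $Z_0\ne0$ and every $P\in\cP$ with deterministic $v$, we have $\frac1t\log|Z_t|\to-1$ $P$-a.s.}

\vskip6pt
For instance, $S=\{1,01,001,\dots\}$ gives a quasi surely exponentially stable equation. By (iii) and \eqref{tail}, it has no Lyapunov function \eqref{test} for any gauge.

\Pf For $z=(x,y)$ with $x>0$ we use the coordinates $u=y/x$ and $s=-\log x$. The volatility will be able to choose the binary digits of $u$ one at a time. The motion of $s$ will be slowed down when these digits spell a word of $S$.

{\it Step 1: the coefficients.} For $w\in\mathcal W$ of length $k$, obtain $\hat w$ by replacing each $0$ by $010$ and each $1$ by $101$. Let $I_w\subset[0,1]$ be the closed dyadic interval of length $8^{-k}$ with digits $\hat w$. Let $J_w$ be the concentric open interval of three times the length. Thus $J_0=(\frac18,\frac12)$ and $J_1=(\frac12,\frac78)$. By scaling, $J_w\subset I_{w'}$ if $w'$ is a proper prefix of $w$, and $J_w\cap J_{w'}=\emptyset$ if the two words are incomparable.

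Divide the half-line $s\ge0$ into {\it stages} $[a_n,b_n]$, with $a_1=0$, $a_{n+1}=b_n+3$ and $b_n-a_n\ge4^n$. The lengths will be fixed in Step 2, independently of $S$. The interval $[b_{3k},b_{3k}+3]$ is the $k$th {\it gate}. Choose smooth cutoffs with values in $[0,1]$ as follows:
\begin{itemize}
\item $\eta_n$ is supported in $(a_n,b_n)$, equals $1$ on $[a_n+1,b_n-1]$, and has $|\eta_n'|\le2$;
\item $\rho$ is supported in $(-1,2)$ and equals $1$ on $[0,1]$;
\item $\chi$ is supported in $(0,3)$ and equals $1$ on $[1,2]$.
\end{itemize}
Let $S_k$ be the set of words of length $k$ in $S$. Choose a smooth $d_k:\R\to[b_{3k}^{-2},8^{-k}]$, depending on $S$ only through $S_k$, with $|d_k'|\le2$ and
$$d_k=b_{3k}^{-2}\ \text{ on }\bigcup_{w\in S_k}I_w,\qquad d_k=8^{-k}\ \text{ outside }\bigcup_{w\in S_k}J_w .$$
Put $v_*=(\ls^2+\us^2)/2$ and
$$\gamma(u,s)=\rho(u)\sum_n\eta_n(s)\frac{\sin(2^{n-1}\pi u)}{2^{n-1}\pi},\qquad c(u,s)=1-\rho(u)\sum_k\chi(s-b_{3k})\big(1-d_k(u)\big).$$
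For $x>0$ define
$$f_S(z)=-cz+\big(0,\tfrac12v_*x\gamma\gamma_u\big),\qquad g(z)=(0,x\gamma).$$
For $x\le0$ put $f_S(z)=-z$ and $g(z)=0$.

The functions $c$, $\gamma$, $\gamma\gamma_u$ and their first derivatives are bounded, uniformly in $S$. Outside the sector $-1<u<2$ they equal $1,0,0$. Hence $f_S$ and $g$ are smooth away from $0$ and uniformly Lipschitz. Changing $S_k$ affects $f_S$ only where $|z|\le3e^{-b_{3k}}$, which gives continuity in $S$.

If $x\le0$ initially, then $Z_t=e^{-t}Z_0$. Otherwise $x$ stays positive, and
$$ds=c\,dt,\qquad du=\tfrac12v_*\gamma\gamma_u\,dt+\gamma\,dB .$$
Thus $s$ increases to infinity, with speed $1$ outside the gates, and $u$ moves only during stages. From stage $n$ on, both coefficients of $u$ vanish at the multiples of $2^{1-n}$. These points are therefore fixed, and cannot be reached from elsewhere. In particular $u$ is bounded, so $\log|Z_t|=-s_t+O(1)$. Also, if $u\in J_w$ at gate $|w|$, then $u$ stays in $J_w$ forever.

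{\it Step 2: choosing the digits.} In stage $n$, suppose that $u\in(0,1)$ and $\phi=2^{n-1}\pi u-j\pi\in(0,\pi)$ for an integer $j$. Put $\zeta=\log\tan(\phi/2)$, so that $\cos\phi=-\tanh\zeta$. It\^o's formula gives
\begin{equation}\label{zeta}
d\zeta=(-1)^j\eta_n\,dB+\tfrac12\eta_n^2(v-v_*)\tanh\zeta\,dt .
\end{equation}
The sign of $\zeta$ at the end of the stage determines the $n$th binary digit of $u$ for good.

To obtain the digit $1$, use $v=\us^2$ when $\zeta>0$ and $v=\ls^2$ otherwise. In the clock $\int\eta_n^2\,dt$, the process $\zeta$ is then a nondegenerate diffusion with bounded coefficients and drift $\frac14(\us^2-\ls^2)|\tanh\zeta|$. Such a diffusion exists in the weak sense and has atomless marginals. Its scale function is finite at $+\infty$ and infinite at $-\infty$, so $\zeta\to+\infty$ a.s. The reflected rule gives $\zeta\to-\infty$ and the digit $0$.

Start at $z_0$ and prescribe the first $n$ digits. The law of $u$ at the start of stage $n$ does not depend on $S$ or $b_n$, and does not charge dyadic rationals. There are only $2^n$ prescriptions. So we can choose $b_n$ such that, for each of them, stage $n$ produces the wrong digit with probability at most $2^{-n-1}$. Consequently, for every infinite binary sequence there is $P\in\cP$ under which $u$ acquires exactly these digits with probability at least $1/2$.

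{\it Step 3: proof of {\rm(i)--(iii)}.} Call gate $k$ {\it marked} if, while it is crossed, $u\in J_w$ for some $w\in S_k$. By Step 1, the words of the marked gates form a chain. An unmarked gate $k$ is crossed in time at most $3\cdot8^k$, and $b_{3k}\ge64^k$. Hence, if only finitely many gates are marked, $t=s_t+O(\sqrt{s_t})$ and $\frac1t\log|Z_t|\to-1$. This proves (i).

If $u\in I_w$ at gate $k$ with $w\in S_k$, the crossing takes time at least $b_{3k}^2$. At its end $t\ge b_{3k}^2$ and $|Z_t|\ge e^{-b_{3k}-3}$. To prove (ii), prescribe the digits that code an infinite chain in $S$. To prove (iii), prescribe the digits $\hat w$ for one long word $w\in S$.

{\it Step 4: proof of {\rm(iv)}.} Suppose that infinitely many gates are marked. Then the digits of $u$ code an infinite word. So $u\in(0,1)$ is never frozen at a dyadic rational, and its digits $3k+1$ and $3k+2$ differ for every $k$. We show that this has probability zero when $v$ is deterministic.

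Condition on the past at the start of stage $n$. In the clock $\int\eta_n^2\,dt$, equation \eqref{zeta} has bounded drift and variance between $\ls^2$ and $\us^2$. Girsanov's theorem on the last unit of time shows that $|\zeta|>1$ at the end of the stage, with probability at least some $c_0>0$ independent of $n$ and of the past. Since $1>\log\tan(3\pi/8)$, the point $u$ then lies in an outer quarter of its cell. So stage $n+1$ starts with $\zeta$ of the same sign.

For deterministic $v$, equation \eqref{zeta} is symmetric in law under $\zeta\mapsto-\zeta$. Conditioning on the first visit to $0$ shows that stage $n+1$ ends with that sign with probability at least $1/2$. Thus digits $n$ and $n+1$ agree with conditional probability at least $c_0/2$. By the conditional Borel--Cantelli lemma, this happens a.s. for infinitely many $n=3k+1$. Step 3 now gives (iv). $\Box$

\vskip6pt
Let $\mathcal E$ be the compact metric space of pairs $(f,g)$ of maps $\R^2\to\R^2$ that vanish at $0$ and have the Lipschitz bound of Theorem 4.3, with locally uniform convergence. A {\it Borel criterion} is a Borel set $\mathcal R\subset\mathcal E\times\mathcal V$, where $\mathcal V$ is a standard Borel space of certificates. An equation {\it passes} if $((f,g),V)\in\mathcal R$ for some $V\in\mathcal V$. A certificate may consist of countably many smooth functions, gauges and constants, and $\mathcal R$ may impose pointwise differential inequalities and growth conditions on them. So Lyapunov tests with deterministic data, such as \eqref{test}, are Borel criteria.

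\head{Corollary 4.4} {\sl Let $0<\ls<\us$. Suppose that every equation passing a given Borel criterion satisfies $\limsup\frac1t\log|Z_t|<0$ q.s. for $Z_0=z_0$. Then some equation in $\mathcal E$ does not pass, although $\frac1t\log|Z_t|\to-1$ q.s. for every $Z_0\ne0$.}

\Pf For a tree $T$ on $\mathbb N$ let
$$S(T)=\{0^{k_1}1\,0^{k_2}1\cdots0^{k_m}1:\ m\ge1,\ (k_1,\dots,k_m)\in T\}.$$
The map $T\mapsto S(T)$ is continuous, and $S(T)$ contains an infinite chain exactly when $T$ has an infinite branch. The trees for which $(f_{S(T)},g)$ passes form an analytic set. By Theorem 4.3(ii), all of them are well-founded. The set of well-founded trees is not analytic \cite[27.1]{Ke}. So the equation of some well-founded tree does not pass, and Theorem 4.3(i) applies to it. $\Box$

\vskip6pt
This lower bound is caused by the ambiguity. If $\ls=\us$, the law of the solution from $z_0$ depends continuously on $(f,g)$. The equations that are almost surely exponentially stable from $z_0$ then form a Borel set.

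\section{Conclusion}

For scalar G-SDEs with deterministic, continuous, uniformly Lipschitz coefficients and $\ls>0$, quasi sure convergence to zero is automatically uniform over the family of priors. Because of this, the criterion of Fei and Fei can be improved to an exact characterization of quasi sure exponential stability from all initial data. The only change is to replace the power by a gauge. The gauge cannot be chosen in advance, and the lower volatility cannot be zero. For planar equations with $0<\ls<\us$, no Borel criterion gives a characterization.

\end{document}
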